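# Observability of crystal size and shape from chord lengths: the role of the growth history

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Chord Length Distribution (CLD) recorded during a batch determines the joint distribution of $d\ge 2$ size parameters of crystals that change shape as they grow. We assume known, size-independent growth rates, no nucleation, uniform orientations, and sampling proportional to the width of each crystal's shadow. The answer depends on the number $\delta$ of algebraically independent functions among the $d$ cumulative growths. If $\delta\le d-2$, no semi-algebraic family of convex shapes is observable. Spheroids and triaxial ellipsoids are observable near almost every parameter value if and only if $\delta\ge d-1$, and globally if $\delta=d$. For polyhedral crystals with a fixed face structure and $\delta=d$, we determine the unobservable space exactly, and prove that observability holds if and only if $d\le3$. For such crystals with $d\ge4$, no growth history suffices.

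## I. Introduction

The quality of a crystalline product depends on the shape of the crystals as well as on their size. Different faces grow at different rates, so shapes change during a batch. They are modelled by population balances in several size variables [6], [7]. A chord length probe returns a distribution in only one variable. A single CLD leaves even one aspect ratio ambiguous [4], which has motivated combining it with imaging [5].

Brivadis and Sacchelli proposed to resolve this ambiguity through the dynamics. After the case of spheres [3], they treated a mixture of spheres and elongated spheroids [2]. In [1], the starting point of this paper, they obtained an observability theorem for two populations of spheroids, for $H^2$ data and under a geometric condition. In these results each population has a known, constant shape, and the growth rates are proportional to one another.

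Here the shape is unknown, varies from crystal to crystal, and evolves. Let $d$ be the number of size parameters, and $\delta$ the dimension of the smallest algebraic set containing the curve of cumulative growths. We prove the following.

*(i)* If $\delta\le d-2$, observability fails for every semi-algebraic family of convex shapes (Theorem 3.2).

*(ii)* For polyhedral crystals with a fixed face structure, the CLD depends only on the distributions of the vectors joining two vertices. If $\delta=d$, it determines all of them, and this gives observability exactly when $d\le 3$ (Theorem 3.3).

*(iii)* For spheroids and ellipsoids, $\delta\ge d-1$ is necessary and sufficient for local observability, and $\delta=d$ gives global observability (Theorem 3.4).

For example, the joint distribution of length, width and thickness of cuboids is never observable under proportional growth rates. It is observable from an arbitrarily short linear temperature ramp, if the three rates follow Arrhenius laws with distinct activation energies (Proposition 4.1).

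Our model has no nucleation or size-dependent growth, and it weights crystals by their width. The results therefore do not contain the theorem of [1].

Several ideas come from earlier work. Algebraic sets appear as obstructions to uniqueness in the circular Radon transform [9], through polynomial moments as in Step 2 below. They also appear in ensemble observability with linear outputs [8]. Step 1 adapts the dimension count of Bernstein [10] and Zeilberger [11], with a device of Wegschaider [12]. The expansion over vertices in Step 2 is a planar case of Brion's formula [13].

## II. Evolution model and CLD

A *habit* is a family of convex bodies $B(p)\subset\mathbb R^3$, depending continuously on $p$ in an open convex cone $\Omega\subset\mathbb R^d$, $d\ge2$, such that $\{(p,z):p\in\Omega,\ z\in B(p)\}$ is semi-algebraic. We study two classes in detail.

*Ellipsoidal habits.* Here $\Omega=(0,\infty)^d$. The semi-axes are $(p_1,p_1,p_2)$ for spheroids and $(p_1,p_2,p_3)$ for ellipsoids.

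*Faceted habits.* Here $B(p)=\{z:n_j\cdot z\le h_j(p)\text{ for all }j\}$, with finitely many fixed normals $n_j$ and linear forms $h_j$. The $B(p)$ are three-dimensional polytopes with a common normal fan, so no face or edge is created or lost. Each vertex is then a linear function $v(p)$. For two vertices, adjacent or not, we call
$$Z_{vw}:\mathbb R^d\to\mathbb R^3,\qquad Z_{vw}\,p=v(p)-w(p)$$
a *diagonal*. We require that no two of the $B(p)$ be translates. Equivalently, the diagonals have no common kernel.

Given $G\in L^1(0,T;\mathbb R^d)$, the size and shape distribution satisfies
$$\partial_t\psi+G(t)\cdot\nabla_p\psi=0,\qquad \psi(0)=\psi_0. \tag{1}$$
Thus $\psi(t)$ is the translate of $\psi_0$ by the *growth history* $x(t)=\int_0^tG(s)\,ds$. We take $\psi_0$ to be a finite signed measure with compact support in the open set
$$\Omega_0=\{p: p+x(t)\in\Omega\text{ for all }t\in[0,T]\}.$$
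Let $V\subset\mathbb C^d$ be the Zariski closure of $x([0,T])$, and set $\delta=\dim V$. This is the largest number of algebraically independent functions among $x_1,\dots,x_d$.

To model the probe, let $(e_1,e_2,e_3)$ be a uniformly random orthonormal frame, with the beam along $e_3$. The shadow of a crystal is
$$S(p)=\{(e_1\cdot z,\,e_2\cdot z):z\in B(p)\}.$$
Let $L(p,y)$ be the length of its horizontal chord at ordinate $y$. Up to a known constant, the number of recorded chords longer than $\ell\ge0$ is
$$Q(t,\ell)=\int k(\ell,p+x(t))\,\psi_0(dp),\qquad k(\ell,p)=\mathbb E\,\big|\{y:L(p,y)>\ell\}\big|. \tag{2}$$
As a function of $\ell$, it is bounded, right-continuous and compactly supported.

**Remark 2.1.** The geometry is that of [1], [2]. There, $|\{L>\ell\}|$ is divided by the width $|\{L>0\}|$ before averaging, so that every crystal contributes one chord. We keep the width, because a scanning beam meets a shadow with probability proportional to it. Theorem 3.2 holds for both conventions. Theorems 3.3 and 3.4 are proved for (2).

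## III. Observability analysis

**Definition 3.1.** A measure $\psi_0$ is *invisible* if $Q\equiv0$. The system is *observable on* an open set $U\subset\Omega_0$ if no nonzero measure compactly supported in $U$ is invisible. It is *locally observable* if almost every point of $\Omega_0$ has such a neighbourhood.

Observability on $U$ implies approximate observability, in the sense of [1], in $L^2(K)$ for every compact $K\subset U$. Conversely, a nonzero smooth invisible $\psi_0$ is the difference of two distinct nonnegative smooth distributions with the same CLD at all times.

**Theorem 3.2.** *Consider any habit. If $\delta\le d-2$, every nonempty open set $U\subset\Omega_0$ carries a nonzero invisible $\psi_0\in C_c^\infty(U)$.*

**Theorem 3.3.** *Consider a faceted habit.*

*(i) If the image of $\psi_0$ under every diagonal is the zero measure, then $\psi_0$ is invisible. If $\delta=d$, the converse holds.*

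*(ii) If $d\ge4$, the conclusion of Theorem 3.2 holds for every $G$.*

*(iii) If $\delta=d\le3$, the system is observable on $\Omega_0$.*

The last theorem uses one more notion. Let $q$ be a nonconstant polynomial on $\mathbb C^d$, and $q_\infty$ its homogeneous part of highest degree. Let $\mathcal R$ be the countable set consisting of $\pm1$ and the zeros of
$$\phi(\kappa)=(1+\kappa^2)(1-\kappa^2)^{-1/2}$$
and of all its derivatives. We call $q$ *non-resonant* in the following cases.

- For $d=2$: the polynomial $q_\infty(\kappa,1)$ has a root outside $i\mathbb R\cup\{\pm1\}$.
- For $d=3$: for some ordering of the coordinates and some sign, the polynomial $q_\infty(\kappa,\pm1,1)$ is nonzero and has a root outside $\mathcal R$.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Consider an ellipsoidal habit with $\delta\ge d-1$, and let $\Sigma=\{q=0\}$ be a hypersurface contained in $V$.*

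*(i) For every $p^0\in\Omega_0$, the system is observable on*
$$\{p\in\Omega_0:|p-p^0|<c\operatorname{dist}(-p^0,\Sigma)\}.$$

*(ii) If $\delta=d$, or if $q$ is non-resonant, the system is observable on $\Omega_0$.*

*Consequently, an ellipsoidal habit is locally observable if and only if $\delta\ge d-1$.*

**Remark 3.5.** Spheroids are therefore locally observable under every nonconstant history. For ellipsoids, the word "locally" cannot be dropped from the equivalence. If $G_1=G_2$, every $\psi_0$ that is odd under the exchange of $p_1$ and $p_2$ is invisible, although $\delta$ may equal 2.

The proofs take six steps.

### Step 1: Proof of Theorem 3.2

Parametrize frames by the nonzero quaternions in the unit ball, and let $y\in\mathbb R^5$ collect the quaternion and the ordinate. Up to a constant,
$$k(\ell,p)=\int \mathbf 1_{\mathcal E}(\ell,p,y)\,dy .$$
The set $\mathcal E$ is semi-algebraic by the Tarski–Seidenberg theorem. It is bounded in $y$ when $p$ stays in a compact subset of $\Omega$. (For the convention of [1], replace the ordinate by its relative position in $[0,1]$.)

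Choose a nonzero polynomial $f(\ell,p,y)$ such that $\mathbf 1_{\mathcal E}$ is locally constant on $\{f\ne0\}$. Put $\theta_\lambda=\mathbf 1_{\mathcal E}|f|^\lambda$. For $\lambda>2n$ this function is $C^{2n}$, and for $|\beta|,|\nu|\le n$,
$$\partial_p^\beta\partial_y^\nu\theta_\lambda=\theta_\lambda f^{-2n}R_{\beta\nu}(\lambda,\ell,p,y),$$
where $R_{\beta\nu}$ is a polynomial of degree $O(n)$.

Consider the polynomials $p^\alpha R_{\beta\nu}(\lambda,\ell,p+x,y)$ with $|\alpha|,|\beta|,|\nu|\le n$. Their number is of order $n^{2d+5}$. The restrictions to $V$ of polynomials in $x$ of degree $O(n)$ form a space of dimension $O(n^\delta)$. Hence, for $x$ restricted to $V$, our polynomials lie in an $\mathbb R(\lambda)$-vector space of dimension $O(n^{d+6+\delta})$.

Since $d+6+\delta<2d+5$, they are linearly dependent for large $n$. We can take the coefficients $c_{\alpha\beta\nu}(\lambda)$ of a relation to be polynomials that do not all vanish at $0$. Then, for all $t$ and $\ell$,
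$$\sum c_{\alpha\beta\nu}(\lambda)\,p^\alpha\partial_p^\beta\partial_y^\nu\,\theta_\lambda(\ell,p+x(t),y)=0 .$$
This holds classically for $\lambda>2n$. By analyticity in $\lambda$, it holds in the sense of distributions in $(p,y)$ for all $\lambda>0$.

Let $\lambda\to0$. Except for the finitely many $\ell$ with $f(\ell,\cdot,\cdot)\equiv0$, we obtain
$$\sum_\nu\partial_y^\nu D_\nu\,\mathbf 1_{\mathcal E}(\ell,p+x(t),y)=0 .$$
The $D_\nu$ are differential operators in $p$ with polynomial coefficients. They do not depend on $(t,\ell,y)$ and are not all zero.

Choose $\nu$ with $D_\nu\ne0$ and $|\nu|$ minimal, and test against $y^\nu\chi(p)$ with $\chi\in C_c^\infty(U)$. Only one term survives:
$$\int k(\ell,p+x(t))\,D_\nu^*\chi(p)\,dp=0 .$$
Right-continuity covers the remaining values of $\ell$. So $D_\nu^*\chi$ is invisible, and it is nonzero for a suitable $\chi$. ∎

### Step 2: From the CLD to polynomials

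For $n\ge0$, set
$$M_n(p)=\mathbb E\iint_{S(p)^2}(s_1-s_1')^{2n}\,ds\,ds',\qquad H_n(x)=\int M_n(p+x)\,\psi_0(dp).$$
Crofton's formula [14, Ch. 4] states that, for a planar convex body $S$, the integral of $L^{m+3}$ over all lines equals $\frac12(m+2)(m+3)\iint_{S^2}|s-s'|^m\,ds\,ds'$. The law of the frame is invariant under rotations about $e_3$, so
$$M_n(p)=c_n\int_0^\infty\ell^{2n+2}k(\ell,p)\,d\ell,\qquad c_n>0 .$$
By the Weierstrass theorem, $\psi_0$ is invisible if and only if $H_n(x(t))=0$ for all $n$ and $t$.

We show below that, in both classes of habits, $M_n$ is a homogeneous polynomial of degree $2n+4$. It follows that
$$\psi_0\text{ is invisible}\iff H_n=0\text{ on }V\text{ for all }n. \tag{3}$$
Taylor's formula gives the homogeneous components of $H_n$:
$$H_n=\sum_jP_j(\partial)M_n,\qquad P_j(\xi)=\frac1{j!}\int(\xi\cdot p)^j\,\psi_0(dp). \tag{4}$$

*Faceted habits.* For almost every frame, no face is parallel to $e_3$ and no edge is orthogonal to $e_1$. The vertices of $S(p)$ then come from the vertices of $B(p)$ whose open normal cone meets $e_3^\perp$. We call these the *shadow vertices*. Neither their list nor the slopes of the sides of $S(p)$ depend on $p$.

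The length of the vertical section of $S(p)$ is a continuous piecewise affine function of the abscissa, concave on its support. Its second derivative consists of masses $c_v$ at the points $e_1\cdot v(p)$. These masses depend only on the frame, and:

- $c_v>0$ at the two vertices where $e_1\cdot z$ is extremal on $B(p)$;
- $c_v<0$ at the other shadow vertices;
- $c_v=0$ at all remaining vertices.

Integrating by parts twice,
$$\int_{S(p)}e^{is_1}ds=-\sum_vc_v\,e^{ie_1\cdot v(p)} .$$

The $c_v$ are unbounded functions of the frame, so we need a separate bound. Triangulate $S(p)$ from one vertex. Each triangle contributes its area, a quadratic form in $p$ with uniformly bounded coefficients, times an average of exponentials $e^{i\xi\cdot p}$ with $\xi$ real and uniformly bounded. By analyticity, this second expression for the right side holds for all $p\in\mathbb C^d$. Multiplying the values at $p$ and $-p$, we find that
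$$\mathcal F_e(p):=\sum_{v,w}c_vc_w\,e^{ie_1\cdot Z_{vw}p}\quad\text{satisfies}\quad|\mathcal F_e(p)|\le C|p|^4e^{C|\operatorname{Im}p|}, \tag{5}$$
with $C$ independent of the frame.

Thus $\mathcal F=\mathbb E\mathcal F_e$ is entire. On $\Omega$ it equals $\sum_n(-1)^nM_n/(2n)!$, and $M_n$ is homogeneous of degree $2n+4$. The terms of this series are therefore the Taylor components of $\mathcal F$, and so they are polynomials.

*Ellipsoidal habits.* Let $A=\operatorname{diag}(A_1,A_2,A_3)$ contain the squared semi-axes, and let $\sigma=\operatorname{tr}A$. The shadow is the image of the unit disc under the square root of the matrix $(e_i^\top Ae_j)_{i,j\le2}$. So, up to a positive constant,
$$M_n=\mathbb E\big[(e_3^\top \operatorname{adj}(A)\,e_3)\,(e_1^\top Ae_1)^n\big].$$
Given $e_1=u$, the first factor has mean $\frac12\sum_iu_i^2A_i(\sigma-A_i)$. Hence $M_n$ is a positive multiple of
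$$\sum_iA_i(\sigma-A_i)\,\partial_{A_i}\mathbb E(u^\top Au)^{n+1}.$$
Replacing $u$ by a standard Gaussian vector only changes the constant. For such a vector, $\mathbb E\exp(u^\top Au/2\rho^2)=\prod_i(1-A_i/\rho^2)^{-1/2}$. With $\Theta=\prod_i(\rho^2-A_i)^{-1/2}$, we obtain for large $|\rho|$
$$\mathcal G(\rho,p):=\Theta\sum_{i=1}^3\frac{A_i(\sigma-A_i)}{\rho^2-A_i}=\sum_{n\ge0}c_n'\,M_n(p)\,\rho^{-2n-5},\qquad c'_n>0. \tag{6}$$
This identity extends to complex $p$. Since
$$A_i(\sigma-A_i)=\rho^2(\sigma-\rho^2)+(\rho^2-A_i)(\rho^2+A_i-\sigma),$$
we also have
$$\mathcal G=\partial_\rho\big[\rho(\rho^2-\sigma)\Theta\big]-\sigma\Theta. \tag{7}$$

### Step 3: Proof of Theorem 3.3 (i) and (ii)

Let $W_{vw}=\operatorname{Im}Z_{vw}^\top$, the space of linear forms vanishing on $\ker Z_{vw}$. For a vector $a$ and a form $f$, write $af$ for the map $p\mapsto f(p)a$. An edge has a fixed direction, so its diagonal is $bg$, with $b$ a unit vector and $g$ its *length form*.

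**Lemma 3.6.** *Consider a family of polytopes of any dimension, with a common normal fan and vertices linear in $p$. Suppose $Z_{wv}=af$ has rank one. Then either every diagonal has the form $a'f$, or some $Z_{uv}$ has rank two and $f\in W_{uv}$.*

*Proof.* The graph of a polytope stays connected when $v$ is removed. If the first alternative fails, there is therefore an edge $[u',u]$ avoiding $v$ with $Z_{u'v}=a'f$ and $Z_{uv}=a'f+bg$, where $g\notin\mathbb Rf$. Three vertices are never collinear, so $a'$ and $b$ are independent. ∎

Suppose that all diagonals send $\psi_0$ to zero. By (5), $\int\mathcal F_e(\lambda(p+x))\,\psi_0(dp)=0$ for all $\lambda$ and $x$. Averaging over frames and expanding in $\lambda$ gives $H_n\equiv0$. So $\psi_0$ is invisible.

If $d\ge4$, choose a nonzero $\eta_{vw}\in\ker Z_{vw}$ for each pair of vertices. For any nonzero $\chi\in C_c^\infty(U)$, the function $\prod(\eta_{vw}\cdot\nabla)\chi$ is nonzero, and every diagonal sends it to zero. This proves (ii).

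Now let $\delta=d$ and let $\psi_0$ be invisible. Fix $j$ and put $P=P_j$. By (3) and (4), $P(\partial)M_n=0$ for all $n$, so $P(\partial)\mathcal F=0$. By (5) and Fubini's theorem, $\mathcal F$ is the Fourier transform of the tempered distribution $\chi\mapsto\mathbb E\sum c_vc_w\chi(Z_{vw}^\top e_1)$. Multiplication by $P$ annihilates this distribution. Hence
$$\mathbb E\sum_{v,w}c_vc_w\,(P^2\chi)(Z_{vw}^\top e_1)=0\qquad\text{for all }\chi\in C_c^\infty(\mathbb R^d). \tag{8}$$

We must exclude cancellation between different pairs. Let $\mathcal O$ be the open set of linear forms that take both signs on $\Omega$. If $v$ or $w$ is extremal for $e_1$, then $e_1\cdot Z_{vw}p$ has a constant sign on $\Omega$. So $Z_{vw}^\top e_1\in\mathcal O$ forces $c_v\le0$ and $c_w\le0$.

For $\chi\ge0$ supported in $\mathcal O$, every term of (8) is thus nonnegative. Therefore $P(Z_{vw}^\top e_1)=0$ for almost every frame such that
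$$v\text{ and }w\text{ are shadow vertices, and }Z_{vw}^\top e_1\in\mathcal O. \tag{9}$$

Suppose $Z_{vw}$ has rank at least two. Fix $p^0\in\Omega$ and put $z=Z_{vw}p^0$. Take $n_v$ and $n_w$ in the open normal cones of $v$ and $w$, and set
$$e=(n_v\cdot z)\,n_w-(n_w\cdot z)\,n_v .$$
Since $n_v\cdot z>0$, the vector $e$ fills an open subset of the plane $z^\perp$ as $n_w$ varies. As $\dim\ker Z_{vw}^\top\le1$, we can arrange that $Z_{vw}^\top e\ne0$. This nonzero form vanishes at $p^0$, so it lies in $\mathcal O$.

Take $e_1=e/|e|$ and $e_3$ orthogonal to $n_v$ and $n_w$. Then (9) holds for this frame and for all nearby ones. The homogeneous polynomial $P\circ Z_{vw}^\top$ thus vanishes on an open subset of the sphere, and so $P=0$ on $W_{vw}$.

By Lemma 3.6, the same conclusion holds for diagonals of rank one. Since $j$ was arbitrary, all moments of the image of $\psi_0$ under each diagonal vanish. This proves (i). ∎

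### Step 4: Proof of Theorem 3.3 (iii)

By (i), it suffices to prove the following geometric statement.

**Lemma 3.7.** *A faceted habit with $d\le3$ has an injective diagonal.*

*Proof.* For $d=2$, apply Lemma 3.6. Let $d=3$, and suppose that every diagonal has rank at most two. We use the following rule repeatedly.

$(*)$ *Let $Z_{wv}$ have rank two, and let $bg$ be an edge at $v$ or $w$ with $b\notin\operatorname{Im}Z_{wv}$. Then $g\in W_{wv}$, and moving the endpoint along this edge leaves $W_{wv}$ unchanged.*

Indeed, the new diagonal $Z_{wv}\pm bg$ has kernel $\ker Z_{wv}\cap\ker g$, and this kernel must be nontrivial.

*(a) Contracting an edge.* Consider the polyhedral cone on which all length forms are nonnegative. For $p$ in this cone, the points $v(p)$ are the vertices, possibly repeated, of a convex polytope. Its normal fan is obtained by erasing the walls dual to the edges of length zero [15, Appendix].

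Choose an edge $[v,v']$, with $Z_{v'v}=b_0g_0$, such that the plane $\Pi=\ker g_0$ contains a facet of the cone. On the relative interior of that facet we get a two-parameter *contracted family* with a common normal fan.

Call a vertex $w$ *free* if $Z_{wv}$ is injective on $\Pi$. Free vertices exist, by Lemma 3.6 applied to the contracted family. If $w$ is free, then $g_0\notin W_{wv}$, so $(*)$ gives $b_0\in\operatorname{Im}Z_{wv}$. Thus $\operatorname{Im}Z_{wv}$ is the direction of the plane through $v,v',w$, and
$$Z_{wv}=af+b_0g,\qquad Z_{wv'}=af+b_0(g-g_0), \tag{10}$$
where $f,g,g_0$ are independent.

*(b) Moving a free vertex.* Let $F_1$ and $F_2$ be the two faces containing $[v,v']$, and fix $p\in\Omega$. If a free vertex $w$ is not in $F_1$, some edge at $w$ leaves the plane through $v,v',w$ on the side of $F_1$. By $(*)$, its other end is free, with the same spaces $W_{wv}$ and $W_{wv'}$. The dihedral angle with $F_1$ strictly decreases, so repeating this move leads into $F_1$. In the same way we can reach $F_2$.

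Any edge at $v$ or $v'$ other than $[v,v']$ is transverse to $F_1$ or to $F_2$. By $(*)$, for every free $w$, the length forms of these edges lie in $W_{wv}$ for the edges at $v$, and in $W_{wv'}$ for those at $v'$. In particular, none of these edges is contracted.

*(c) The edges at $v$ and $v'$.* A face containing $v$ but not $[v,v']$ is not parallel to $b_0$, so it has no free vertex. Apply Lemma 3.6 to this face in the contracted family. It shows that the two edges of the face at $v$ have proportional length forms on $\Pi$. For free $w$, restriction to $\Pi$ is injective on $W_{wv}$, so the two forms are proportional on $\mathbb R^3$.

Hence all edges at $v$ other than $[v,v']$ have length forms proportional to one form $\gamma$. Similarly, those at $v'$ have length forms proportional to one form $\gamma'$.

Consider the path made of the other edge of $F_1$ at $v$, the edge $[v,v']$, and the other edge of $F_2$ at $v'$. Its three directions are independent, and the diagonal joining its ends is not injective. So $\gamma,g_0,\gamma'$ are dependent, and we may normalize $\gamma'=\gamma-\beta g_0$ with $\beta\in\mathbb R$.

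For a free $w$, compare $\gamma\in W_{wv}$ and $\gamma'\in W_{wv'}$ using (10). This gives $\gamma=\alpha f+\beta g$ for some $\alpha$, and hence
$$\beta Z_{wv}-b_0\gamma=(\beta a-\alpha b_0)f. \tag{11}$$
The number $\beta$ does not depend on $w$.

*(d) Three concurrent supporting lines.* Work on $\Pi$, with the contracted polygon $F_1$, in which $v=v'$. Its two sides at $v$ have length forms proportional to $\gamma$. Since $F_1$ has a free vertex, some side has a length form that is not. Travel from $v$ in either direction until the first such side $[u,w]$. Then
$$Z_{wv}=a_1\gamma+b_1g_1\quad\text{on }\Pi,$$
where $b_1$ is the direction of this side. The vertices $v,u,w$ are not collinear, so $w$ is free.

Evaluating this formula and (10) on $\Pi\cap\ker\gamma$ shows that $b_1$ is parallel to $\beta a-\alpha b_0$. By (11), the line of $[u,w]$ passes through
$$O=v(p)+\gamma(p)\,b_0/\beta .$$
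If $\beta=0$, this means the point at infinity in the direction $b_0$.

The two directions of travel give distinct sides. Indeed, the side vectors sum to zero, so there cannot be just one side whose length form is not proportional to $\gamma$.

The line $v(p)+\mathbb Rb_0$ also passes through $O$. It supports the polygon and meets it only at $v(p)\ne O$. We have found three distinct supporting lines of a convex polygon through one exterior point, which is impossible. ∎

### Step 5: Proof of Theorem 3.4 (i)

Let $R=\operatorname{dist}(-p^0,\Sigma)>0$ and $r=cR$. Let $\psi_0$ be invisible, with compact support in the cube $|p_j-p_j^0|<r$. In this step, all constants $C$ and all implied constants are absolute.

Put $\nu=(1,\frac12)$ for spheroids and $\nu=(\frac12,\frac12,\frac12)$ for ellipsoids, so that $\Theta=\prod_{j\le d}(\rho^2-p_j^2)^{-\nu_j}$. Define
$$\square_j=\{z\in\mathbb C:|\operatorname{Re}z-p_j^0|<r,\ |\operatorname{Im}z|<r\},\qquad\mathcal U=\prod_j(\mathbb C\setminus\square_j).$$
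For $w\in\mathcal U$ and $\beta\in\mathbb N^d$, set
$$U_\beta(w)=\int(w-p)^{\beta-\nu}\,\psi_0(dp).$$
The roots are taken continuous in $p$ on the cube, so these functions are defined up to a common sign.

The function $U_0^2$ is single-valued and holomorphic, and it vanishes at infinity in each variable. So $m=\sup_{\mathcal U}|U_0|$ is attained on $\prod_j\partial\square_j$. If $m=0$, expanding $U_0$ at infinity shows that all moments of $\psi_0$ vanish. We assume $m>0$ and derive a contradiction for small $c$.

*(a) A bound on $U_\beta$.* We claim that
$$|U_\beta(w)|\le(Cr)^{|\beta|}m\qquad\text{if }w\in\mathcal U\text{ and }|w_j-p_j^0|\le6r\text{ for all }j. \tag{12}$$
Take a loop of length $O(r)$, based at $w_j$, that goes once around $\square_j$ without entering it. For an integer $n\ge1$,
$$\oint(w_j-z)^{n-1}(z-p_j)^{-\nu_j}dz=a_n\,(w_j-p_j)^{n-\nu_j}.$$
If $\nu_j=1$, then $a_n=2\pi i$. If $\nu_j=\frac12$, collapsing the loop onto $[p_j,w_j]$ gives $a_n=-2\int_0^1(1-s)^{n-1}s^{-1/2}ds$. In both cases $|a_n|\ge1/n$. Applying this identity in each variable with $\beta_j\ge1$ proves (12).

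*(b) A complex point of $\Sigma$.* The vectors of $\{\pm1\}^d$ span $\mathbb C^d$. So one of them, $\epsilon$, is such that $q(\rho\epsilon-w)$ has positive degree in $\rho$.

Choose $w^*\in\mathcal U$, close to a maximum point of $|U_0|$, at which the leading coefficient in $\rho$ does not vanish. We can ensure that $|w_j^*-p_j^0|\le2r$ and $|U_0(w^*)|\ge m/2$. There is then $\rho^*\in\mathbb C$ with
$$x^*:=\rho^*\epsilon-w^*\in\Sigma .$$
Since $R\le|x^*+p^0|\le\sqrt3(|\rho^*|+2r)$, we have $r/|\rho^*|\le Cc$ for small $c$.

Evaluate $\sigma$ and $\Theta$ at $p+x^*$, and set
$$I(\rho)=\int\rho(\rho^2-\sigma)\Theta\,\psi_0(dp),\qquad J(\rho)=\int\sigma\Theta\,\psi_0(dp).$$
By (3), (6) and (7), $I'=J$ for large $\rho$. The singularities in $\rho$ lie on finitely many horizontal segments, and the complement of these segments is connected. So $I'=J$ persists along every path in this complement.

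*(c) A short loop.* Write $\rho=\rho^*+\zeta$, $w=w^*+\zeta\epsilon$ and $\tau=(w-p)/\rho$. Then $p+x^*=\rho(\epsilon-\tau)$, and
$$\rho^2-(p_j+x_j^*)^2=\rho\,(w_j-p_j)(2\epsilon_j-\tau_j),\qquad\sigma=\rho^2(3+O(\tau)).$$
It follows that
$$I=\rho^{3/2}\!\int(w-p)^{-\nu}h_1(\tau)\,\psi_0(dp),\qquad J=\rho^{1/2}\!\int(w-p)^{-\nu}h_2(\tau)\,\psi_0(dp). \tag{13}$$
The functions $h_1,h_2$ are holomorphic in the unit polydisc and depend only on $\epsilon$ and $\nu$, up to sign. Moreover $h_1(0)\neq0$.

The condition $w\in\mathcal U$ excludes $d\le3$ open squares from the $\zeta$-plane. They have sides parallel to the axes, lie in $|\zeta|<4r$, and do not contain $0$. Each meets at most one of the four half-axes, so some half-axis avoids them all.

Follow that half-axis from $0$ to the circle $|\zeta|=4r$, go around the circle, and return. For small $c$, the factors $\rho^{3/2}$ and $h_1(\tau)$ are single-valued along this loop. The factor $(w-p)^{-\nu}$ changes sign, because $\sum\nu_j=3/2$. So $I$ changes sign, and integrating $I'=J$ gives
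$$2|I(\rho^*)|\le Cr\max_{\text{loop}}|J| .$$

Now expand $h_1$ and $h_2$ in (13) as power series, and use (12). We obtain
$$\max_{\text{loop}}|J|\le C|\rho^*|^{1/2}m,\qquad|I(\rho^*)|\ge|\rho^*|^{3/2}\Big(\tfrac12|h_1(0)|-\frac{Cr}{|\rho^*|}\Big)m .$$
Hence $|h_1(0)|\le Cr/|\rho^*|\le Cc$, which is false for small $c$. ∎

The real points of $-\Sigma$ form a null set. Together with Theorem 3.2, this proves the final assertion of Theorem 3.4.

### Step 6: Proof of Theorem 3.4 (ii)

If $\delta=d$, apply (i) with a hyperplane $\Sigma$ arbitrarily far away.

Otherwise let $q$ be non-resonant, and suppose $\psi_0\ne0$ is invisible. Let $P$ be the first nonzero $P_j$ in (4). Each $P(\partial)M_n$ is either zero or the leading form of $H_n$. By (3), $q$ divides a power of $H_n$, so $P(\partial)M_n$ vanishes on $\{q_\infty=0\}$. By (6), with derivatives taken in $y$,
$$P(\partial)\mathcal G(\rho,y)=0\quad\text{identically in }\rho\text{, whenever }q_\infty(y)=0. \tag{14}$$

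*Spheroids.* Take $y=(\kappa,1)$, with $\kappa$ the root given by non-resonance. Let $\xi_1^j\xi_2^l$ be the monomial of $P$ with the largest $l$. At $\rho^2=1$, the most singular term of (14) is a nonzero multiple of
$$(\rho^2-1)^{-3/2-l}\,\frac{d^j}{d\kappa^j}\frac{\kappa^2}{1-\kappa^2}.$$
For $j=0$ this is nonzero, since $\kappa\ne0$. For $j\ge1$ the derivative equals
$$\tfrac{j!}{2}\big[(1-\kappa)^{-j-1}+(-1)^j(1+\kappa)^{-j-1}\big],$$
which is nonzero since $|1-\kappa|\ne|1+\kappa|$. This contradicts (14).

*Ellipsoids.* Let $\xi_3^lP'(\xi_1,\xi_2)$ be the part of $P$ of highest degree in $\xi_3$. Let $\xi_1^j\xi_2^n$ be the monomial of $P'$ with the largest $n$.

By continuity of roots, there are zeros $y=(y_1,y_2,1)$ of $q_\infty$, with $y_1^2\ne1$ and $y_2^2\ne1$, that converge to $(\kappa,\pm1,1)$, where $\kappa\notin\mathcal R$. At each of them, the coefficient of $(\rho^2-1)^{-3/2-l}$ in (14) gives
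$$P'(\partial_1,\partial_2)\frac{y_1^2+y_2^2}{\sqrt{(1-y_1^2)(1-y_2^2)}}=0 .$$
Multiply by $(1-y_2^2)^{n+1/2}$ and pass to the limit. We get $\phi^{(j)}(\kappa)=0$, which contradicts $\kappa\notin\mathcal R$. ∎

**Remark 3.8 (polymorphs).** Suppose several populations contribute to one CLD, each ellipsoidal or faceted with at most three parameters. If all their cumulative growths together are algebraically independent, the CLD determines every population.

Indeed, the identity $\sum_iH_n^i(x^i)\equiv0$ in independent variables forces each $H_n^i$ to be constant. The difference between $\psi_0^i$ and any small translate of it is then invisible on its own, and hence zero. Compactness of the support gives $\psi_0^i=0$.

## IV. Growth kinetics and observer

We first compute $\delta$ for common growth laws.

**Proposition 4.1.** *(i) If $G(t)=f(t)G^0$ with $f$ scalar, or if $G$ is piecewise polynomial with finitely many pieces, then $\delta\le1$.*

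*(ii) Let $G_j(t)=G_j^0e^{-E_j/\vartheta(t)}$, where $G_j^0\ne0$, the $E_j>0$ are distinct, and the temperature $\vartheta>0$ is affine and nonconstant. Then $\delta=d$ for every $T>0$.*

*Proof.* In case (i), the history lies on finitely many algebraic curves.

For (ii) we use the Kolchin–Ostrowski theorem [16]. Let $\mathbb F\subset\mathbb F'$ be differential fields, both with field of constants $\mathbb C$. If some elements of $\mathbb F'$ have their derivatives in $\mathbb F$ and are algebraically dependent over $\mathbb F$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb F$.

In the variable $z=1/\vartheta$, the derivative $dx_j/dz$ is a nonzero multiple of $z^{-2}e^{-E_jz}$. Take $\mathbb F=\mathbb C(z,e^{-E_1z},\dots,e^{-E_dz})$, inside the field of meromorphic functions on a small disc. If $\delta<d$, some nontrivial sum $\sum\alpha_jz^{-2}e^{-E_jz}$ has a primitive in $\mathbb F$.

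The function $z$ is transcendental over the field generated by the exponentials. So for each $a\in\mathbb R$ there is a differential automorphism of $\mathbb F$ that fixes $z$ and multiplies each $e^{-E_jz}$ by $e^{aE_j}$. Taking $a=0,\dots,d-1$ and inverting a Vandermonde matrix, we find that each term $\alpha_jz^{-2}e^{-E_jz}$ has a primitive in $\mathbb F$.

Elements of $\mathbb F$ are meromorphic on $\mathbb C$, so the residues $-\alpha_jE_j$ at $0$ must all vanish. This is a contradiction. ∎

Whenever observability holds, the distribution can be reconstructed by Back and Forth Nudging (BFN) [17], as in [1]. Let $K\subset\Omega_0$ be compact, and define $\mathcal K(t):L^2(K)\to L^2(0,\infty)$ by $\mathcal K(t)\psi_0=Q(t,\cdot)$. This operator is Hilbert–Schmidt and norm-continuous in $t$.

In coordinates moving with the crystals, the observers with gain $\mu>0$ are
$$\frac{d\hat\psi^n}{dt}=(-1)^{n+1}\mu\,\mathcal K(t)^*\big(\mathcal K(t)\hat\psi^n-Q(t,\cdot)\big).$$
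They run forward for even $n$ and backward for odd $n$, and each starts where the previous one ended. The convergence argument below is known (see [18] for the autonomous case) and is included for completeness.

**Corollary 4.2.** *Suppose the system is observable on a neighbourhood of $K$, and $\psi_0\in L^2(K)$. Then $\hat\psi^{2n}(0)\to\psi_0$ in $L^2(K)$, for every gain and every initial guess.*

*Proof.* Let $\Phi$ be the propagator of the forward error $\varepsilon(t)$ over $[0,T]$. The inner product of a forward error with a backward error is constant in time, so the backward propagator is $\Phi^*$. Moreover,
$$\|\Phi\varepsilon(0)\|^2=\|\varepsilon(0)\|^2-2\mu\int_0^T\|\mathcal K(t)\varepsilon(t)\|^2dt .$$
If the integral vanishes, then $\varepsilon$ is constant and invisible, hence zero. So $\Phi^*\Phi$ is a nonnegative self-adjoint contraction for which 1 is not an eigenvalue. By the spectral theorem, its powers tend strongly to zero. ∎

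## V. Conclusion

In the model (1)–(2), the shape information carried by chord lengths is limited by the algebraic dimension $\delta$ of the growth history: at most $\delta+1$ parameters can be observed. Spheroids and ellipsoids attain this bound locally. Faceted crystals meet a second limit, at three parameters. Every faceted habit with at most three parameters is observable when the cumulative growths are algebraically independent.

Two cases with $\delta=d-1$ are not settled here. They are faceted habits with $d\le3$, and the global observability of ellipsoidal habits on resonant hypersurfaces. Our positive results concern exact data in continuous time and give no stability estimate. Since $\delta$ can change under arbitrarily small perturbations of $G$, such estimates would need a quantitative substitute for it.

## References

[1] L. Brivadis, L. Sacchelli, Approximate observability and back and forth observer of a PDE model of crystallisation process, arXiv:2103.11656.

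[2] L. Brivadis, L. Sacchelli, New inversion methods for the single/multi-shape CLD-to-PSD problem with spheroid particles, arXiv:2012.08287.

[3] L. Brivadis, V. Andrieu, U. Serres, J.-P. Gauthier, Luenberger observers for infinite-dimensional systems, Back and Forth Nudging and application to a crystallization process, arXiv:2004.01568.

[4] O. S. Agimelen et al., Estimation of particle size distribution and aspect ratio of non-spherical particles from chord length distribution, arXiv:1408.4399.

[5] O. S. Agimelen et al., Integration of in situ imaging and chord length distribution measurements for estimation of particle size and shape, *Chem. Eng. Sci.* 144 (2016), 87–100.

[6] C. Y. Ma, J. J. Liu, X. Z. Wang, Measurement, modelling, and closed-loop control of crystal shape distribution: literature review and future perspectives, *Particuology* 26 (2016), 1–18.

[7] A. Reinhold, *Crystal Shape Modeling and Convex Geometry – Analysis of Geometric State Spaces*, dissertation, TU München, 2015.

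[8] S. Zeng, S. Waldherr, C. Ebenbauer, F. Allgöwer, Ensemble observability of linear systems, arXiv:1507.01841.

[9] M. L. Agranovsky, E. T. Quinto, Injectivity sets for the Radon transform over circles and complete systems of radial functions, *J. Funct. Anal.* 139 (1996), 383–414.

[10] I. N. Bernstein, The analytic continuation of generalized functions with respect to a parameter, *Funct. Anal. Appl.* 6 (1972), 273–285.

[11] D. Zeilberger, A holonomic systems approach to special functions identities, *J. Comput. Appl. Math.* 32 (1990), 321–368.

[12] K. Wegschaider, *Computer Generated Proofs of Binomial Multi-Sum Identities*, diploma thesis, J. Kepler University, Linz, 1997.

[13] M. Brion, Points entiers dans les polyèdres convexes, *Ann. Sci. École Norm. Sup.* 21 (1988), 653–663.

[14] L. A. Santaló, *Integral Geometry and Geometric Probability*, Addison-Wesley, 1976.

[15] A. Postnikov, V. Reiner, L. Williams, Faces of generalized permutohedra, *Doc. Math.* 13 (2008), 207–273.

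[16] E. R. Kolchin, Algebraic groups and algebraic dependence, *Amer. J. Math.* 90 (1968), 1151–1164.

[17] D. Auroux, J. Blum, Back and forth nudging algorithm for data assimilation problems, *C. R. Math. Acad. Sci. Paris* 340 (2005), 873–878.

[18] G. Haine, Recovering the observable part of the initial data of an infinite-dimensional linear system with skew-adjoint generator, *Math. Control Signals Systems* 26 (2014), 435–462.
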